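# Random Access Broadcast with Receiver-State-Dependent Access: Stability and Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that broadcasts by retransmission knows which destinations already hold its packet. We ask what is gained when its transmission probability may depend on this receiver state. The channel has independent erasures and no multipacket reception, and arrivals are Bernoulli. The throughput region is found exactly for any numbers of sources and destinations. If all transmission probabilities are below one, it is the same as for constant probabilities. If the value one is allowed, it is governed by the rarest receiver state of each source. For two sources and two indistinguishable destinations, with access depending on the number of acknowledgements, the stability region is also found exactly. It is governed by the initial receiver state instead, and can be strictly smaller than the throughput region. For any number of identical sources with equal rates and a common policy, the maximum stable throughput is determined. At a fixed reception probability below one, its ratio to that of time division tends to one as the number of destinations grows. Finally, an example with three distinguishable destinations shows that, when all probabilities are below one, the stability region can be strictly larger than the throughput region.

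## I. Introduction

Buffered random access has mostly been analyzed with one fixed transmission probability per source. Tsybakov and Mikhailov [1] posed the stability problem. Dominant systems [2] and stability ranks [3] gave bounds for many sources, and an asymptotically exact description was obtained in [4]. A recurring conjecture in this work is that the stability region equals the throughput region of the saturated system; see [5].

Shrader and Ephremides [6], [7] extended the model to broadcast, where a packet is repeated until all $M$ destinations have acknowledged it. They introduced a Markov chain for the *receiver state* of a source and used it to compute service rates. Their regions shrink as $M$ grows. The source must track the receiver state, but it makes no use of it in deciding when to transmit.

In unicast systems, memory is known to help. Protocols that react to collisions can exceed the throughput of ALOHA [8] and approach full utilization [9], [10]. So can protocols in which the other sources defer to a successful one [10], [11]. The idea of keeping the channel by transmitting with probability one comes from this literature. The receiver state is a weaker kind of memory: collisions and idle slots leave it unchanged, and no source learns of another's success.

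Here we let the transmission probability be an arbitrary positive function of the receiver state, on a channel without multipacket reception, and optimize over all such functions. The saturated system has a product form, which gives the throughput region for every network size. State dependence enlarges this region only if some probabilities are exactly one. With that choice, an additional destination can raise the stable throughput of identical sources using a common policy by a factor approaching $e$. We also find that the stability and throughput regions can differ in either direction, already for two sources. These results do not contradict the conjecture for fixed probabilities.

## II. Model and formulation

There are $N\ge2$ sources with infinite buffers and $M$ destinations. Arrivals at source $n$ are Bernoulli with rate $\lambda_n\in(0,1)$, independent over slots and sources. A packet can be sent from the slot after its arrival. A slot is *idle*, *clear* or a *collision* according as zero, one or several sources transmit. Nothing is received in a collision. In a clear slot of source $n$, destination $m$ receives the packet with probability $q_n^{(m)}\in(0,1]$, independently of everything else. Acknowledgements are immediate and reliable, and a packet departs once all destinations hold it.

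### A. Receiver states and policies

The receiver state $r_n$ is the set of destinations holding the first packet in queue $n$. If the destinations are *indistinguishable*, meaning $q_n^{(m)}=q_n$, we follow [6] and take $r_n$ to be their number. A new packet, and an empty source, have state $0$. We keep only the states that a packet can reach.

A clear slot moves the packet from $r$ to $r'$ with probability $\tilde P_n(r,r')$, or completes it with probability $d_n(r)>0$. Note that $\tilde P_n(r,0)=0$ for $r\neq0$. The matrix
$$P_n^*(r,r')=\tilde P_n(r,r')+d_n(r)\mathbf 1\{r'=0\}$$
is stochastic and irreducible. Let $\pi_n$ be its stationary law and $\alpha_n=\sum_r\pi_n(r)d_n(r)$. A packet needs $1/\alpha_n$ clear slots on average. We therefore use the *loads* $\rho_n=\lambda_n/\alpha_n$ and write $|\rho|=\sum_n\rho_n$. Time division with retransmissions has the region $|\rho|\le1$.

Two channel parameters will matter:
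$$\theta_n^0=\pi_n(0)=\frac{\alpha_n}{1-\tilde P_n(0,0)},\qquad \theta_n^*=\min_r\pi_n(r).\tag{1}$$

A *policy* gives a probability $p_n(r)\in(0,1]$ with which source $n$ transmits when backlogged in state $r$. Empty sources are silent. The *odds* of a probability $p$ are $p/(1-p)$. A state is *persistent* if $p_n(r)=1$, and a policy with no such state is *non-persistent*. With each policy we associate
$$\theta_n=\pi_n\{r:p_n(r)<1\},\qquad \frac1{x_n}=\sum_r\pi_n(r)\frac{1-p_n(r)}{p_n(r)}.\tag{2}$$
Two backlogged sources in persistent states collide forever. We call this a *deadlock*.

### B. Queueing stability

Let $Q_n$ be the length of queue $n$. The system is *stable* if the Markov chain $(Q_n,r_n)_{n\le N}$, started empty, returns to the empty state in finite mean time. The *stability region* $\mathcal S$ is the closure of the set of load vectors that are stable under some policy.

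### C. Throughput region

A source is *saturated* if it always has a packet. Its *clear rate* is the long-run fraction of slots in which it transmits alone. The *throughput region* $\mathcal T$ is the closure of the set of $\rho\ge0$ bounded above by the clear rates of the fully saturated system, for some policy and some initial receiver states. The regions obtained from non-persistent policies alone are denoted $\mathcal S_{\rm np}$ and $\mathcal T_{\rm np}$.

### D. Stationary rates

Consider any stationary regime, possibly with saturated sources. Let $\sigma_n$ be the probability of a clear slot of source $n$, and $I$ that of an idle slot.

Since $r_n$ is stationary, the clear rates of source $n$ in its various states form a vector invariant under $P_n^*$. The clear rate in state $r$ is therefore $\sigma_n\pi_n(r)$, and the packet rate is $\alpha_n\sigma_n$. If queue $n$ is finite, then $\sigma_n=\rho_n$.

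A slot is idle, with source $n$ backlogged in state $r$, with probability $\sigma_n\pi_n(r)(1-p_n(r))/p_n(r)$. Summing over $r$ gives
$$I\ge\sigma_n/x_n,\quad\text{with equality if source $n$ is saturated.}\tag{3}$$

## III. A network of $N=2$ sources and $M=2$ destinations

### A. The channel parameters

For indistinguishable destinations and $q_n\in(0,1)$ the states are $0$ and $1$, with $P_n^*(0,1)=2q_n(1-q_n)$ and $P_n^*(1,0)=q_n$. Hence
$$\alpha_n=\frac{q_n(2-q_n)}{3-2q_n},\qquad \theta_n^0=\frac1{3-2q_n},\qquad \theta_n^*=\frac{\min\{1,\,2-2q_n\}}{3-2q_n}.\tag{4}$$

### B. Stability and throughput regions

Put $\kappa(\theta)=1-(1-\theta_1)(1-\theta_2)$ and
$$\mathcal D(\kappa)=\{\rho\ge0:\ \rho_1+\rho_2+2\sqrt{\kappa\rho_1\rho_2}\le1\}.$$
The region $\mathcal D(1)$ is the classical one, $\sqrt{\rho_1}+\sqrt{\rho_2}\le1$, and $\mathcal D(0)$ is that of time division.

**Theorem 1.** *Let $N=2$ and let each source have at most two receiver states. Then*
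$$\mathcal S_{\rm np}=\mathcal T_{\rm np}=\mathcal D(1),\qquad \mathcal S=\mathcal D(\kappa(\theta^0)),\qquad \mathcal T=\mathcal D(\kappa(\theta^*)).$$
*In particular, for two indistinguishable destinations and $q_1,q_2\in(0,1)$, we have $\mathcal S=\mathcal T$ if $\max\{q_1,q_2\}\le1/2$, and $\mathcal S\subsetneq\mathcal T$ otherwise.*

The proof is in the Appendix. The regions differ for the following reason. A saturated source does best by persisting in all states but its rarest. If that state is not $0$, the source sends each new packet with probability one. This is safe in saturation, because a new packet appears only when the source already has the channel. With random arrivals it may appear while the other source has the channel, and a deadlock follows.

The difference remains if the saturated system must start from $r=(0,0)$. When $q_1>1/2$, let source 1 persist only in state $0$ and source 2 only in state $1$. By Theorem 2 below, such policies attain $\mathcal D(\kappa(\theta_1^*,\theta_2^0))$, which strictly contains $\mathcal S$.

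### C. Numerical results

Table I evaluates Theorem 1. As $q\to1$, the total throughput tends to $1$ while the total stable throughput tends to $1/2$.

*Table I. Supremum of $\lambda_1+\lambda_2$ for $\lambda_1=\lambda_2$ and $q_1=q_2=q$.*

| $q$ | Fixed probabilities | Stability | Throughput |
|---|---|---|---|
| 0.4 | 0.1455 | 0.1583 | 0.1583 |
| 0.6 | 0.2333 | 0.2462 | 0.2548 |
| 0.8 | 0.3429 | 0.3502 | 0.4034 |
| 0.9 | 0.4125 | 0.4154 | 0.5313 |
| 0.99 | 0.4901 | 0.4902 | 0.8189 |

## IV. A network of $N$ sources and $M$ destinations

### A. Service rates

For $\theta\in[0,1]^N$ define
$$Z_\theta(x)=\prod_n(1+\theta_nx_n)+\sum_n(1-\theta_n)x_n\prod_{l\ne n}(1+\theta_lx_l).$$
Take independent events with probabilities $1-\theta_n$. The coefficient of $\prod_{n\in U}x_n$ in $Z_\theta$ is the probability that at most one of the events indexed by $U$ occurs. Thus every coefficient is nondecreasing in $\theta$, and all equal one if at most one $\theta_n$ is below one.

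**Theorem 2.** *Suppose all sources are saturated and each has a non-persistent state. Let $\Omega$ be the set of state vectors in which at most one source is in a persistent state. Then $\Omega$ is closed and irreducible, and its stationary law is proportional to*
$$v(r)=\prod_n\frac{\pi_n(r_n)}{p_n(r_n)}.$$
*The clear rate of source $n$ is $x_n/Z_\theta(x)$, with $\theta$ and $x$ as in (2).*

*Proof.* A source changes state only when all others are silent, hence in non-persistent states. So $\Omega$ is closed. To pass between two of its states, first move the persistent source, if any, to a non-persistent state. Then move the sources to their targets one at a time, leaving until last the one whose target is persistent.

Source $n$ has a clear slot with probability $\beta_n(r)=p_n(r_n)\prod_{l\ne n}(1-p_l(r_l))$, and
$$v(r)\beta_n(r)=\pi_n(r_n)\prod_{l\ne n}\pi_l(r_l)\frac{1-p_l(r_l)}{p_l(r_l)}.\tag{5}$$
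Fix the coordinates $l\ne n$. If one of them is persistent, (5) vanishes. Otherwise every value of $r_n$ gives a state of $\Omega$, and (5) is proportional to $\pi_n(r_n)$. In both cases the flows due to source $n$ into and out of each state are equal. Hence $v$ is stationary.

The sum of $\pi_n/p_n$ is $\theta_n+1/x_n$ over the non-persistent states and $1-\theta_n$ over the persistent ones. Thus $v(\Omega)=Z_\theta(x)/\prod_lx_l$. The sum of (5) over $\Omega$ is $1/\prod_{l\ne n}x_l$, and division gives the rate. ∎

Identity (5) is a balance property of the kind that yields insensitivity in processor-sharing networks [12]. It shows that, under a non-persistent policy, the receiver states of saturated sources are independent in steady state.

### B. Stability and throughput regions

Let $\mathcal R(\theta)$ be the closure of
$$\{\rho\ge0:\ \rho_n\le x_n/Z_\theta(x)\text{ for all $n$, for some }x\in(0,\infty)^N\}.$$
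The substitution $p_n=x_n/(1+x_n)$ shows that $\mathcal R(\mathbf 1)$ is the throughput region for fixed probabilities found in [6]. Fixed probabilities are stable when $\rho_n<p_n\prod_{l\ne n}(1-p_l)$ for all $n$ [6, Sec. IV-B], so $\mathcal R(\mathbf 1)\subseteq\mathcal S_{\rm np}$.

**Theorem 3.** *For all $N\ge2$ and $M\ge1$, $\mathcal T_{\rm np}=\mathcal R(\mathbf 1)$ and $\mathcal T=\mathcal R(\theta^*)$.*

*Proof.* The first claim is Theorem 2 with $\theta=\mathbf 1$. For the second, a deadlock gives zero rates. If $\theta_n=0$, only source $n$ can have a positive rate, and the unit vectors lie in $\mathcal R(\theta^*)$. In every other case Theorem 2 applies with $\theta\ge\theta^*$, so $Z_\theta\ge Z_{\theta^*}$.

Conversely, let source $n$ use odds $\theta_n^*x_n$ in one state minimizing $\pi_n$ and persist in all other states. This policy has parameters $(\theta^*,x)$. ∎

The rates are thus discontinuous in the policy. Replacing each probability $1$ by $1-\varepsilon$ removes the whole enlargement of the region, however small $\varepsilon$ is.

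With random arrivals, fewer policies can be used. Call a policy *admissible* if, whenever $p_n(0)=1$, no source other than $n$ has a persistent state.

**Lemma 1.** *A stable policy is admissible. For an admissible policy, every coefficient of $Z_\theta$ is at least the corresponding coefficient of $Z_{\theta^0}$.*

*Proof.* Suppose $p_n(0)=1$ and source $l\ne n$ has a persistent state. Starting from the empty system, with positive probability a single packet at $l$ reaches that state in the same slot in which a packet arrives at $n$. This is a deadlock. For the second claim, either all $p_n(0)<1$, so that $\theta\ge\theta^0$, or at most one $\theta_n$ is below one. ∎

The *holding policy* with parameter $x\in(0,\infty)^N$ uses odds $\theta_n^0x_n$ in state $0$ and persists in all other states. A source thus contends until its first acknowledgement and then transmits in every slot until the packet departs.

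**Theorem 4 (Sufficient condition).** *The holding policy is stable if $\rho_n<x_n/Z_{\theta^0}(x)$ for all $n$. Hence $\mathcal R(\theta^0)\subseteq\mathcal S$. In particular, for every $N$, all loads with*
$$|\rho|<\Big(1-\max_n\sqrt{\theta_n^0}\Big)^2$$
*can be stabilized.*

**Theorem 5 (Necessary condition).** *Let $\kappa_{nl}=1-(1-\theta_n^0)(1-\theta_l^0)$. If some policy is stable, then for at least one $n$,*
$$(1-\rho_n)(1-|\rho|)\ge\rho_n\sum_{l\ne n}\kappa_{nl}\rho_l.$$

In symmetric networks the holding policy is optimal. For a scalar $\theta\in(0,1]$ put
$$\Gamma_N(\theta)=\sup_{0<p<1}\frac{Np(1-p)^{N-1}}{\theta+(1-\theta)Np}.$$

**Theorem 6.** *Let all sources have the same reception probabilities, the same arrival rate and a common policy. Over all such policies, the supremum of the total stable load is $\Gamma_N(\theta^0)$, and the supremum of the total saturated clear rate is $\Gamma_N(\theta^*)$. Over non-persistent common policies, both suprema equal $(1-1/N)^{N-1}$. For fixed $N$,*
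$$1-\Gamma_N(\theta)\sim2\sqrt{(1-1/N)\theta}\qquad(\theta\to0).$$

In Theorems 1 and 6, non-persistent policies gain nothing in stability. This fails in general.

**Theorem 7.** *Let $N=2$ and $M=3$, with reception probabilities $(1,\eta,\eta^2)$ for both sources. For all sufficiently small $\eta>0$, some non-persistent policy is stable at a load with $\sqrt{\rho_1}+\sqrt{\rho_2}>1$. Hence $\mathcal T_{\rm np}\subsetneq\mathcal S_{\rm np}$.*

Theorems 4–7 are proved in the Appendix.

### C. Numerical results and the number of destinations

Fix $N$, let every reception probability equal $q\in(0,1)$, and let $M\to\infty$. Since $1/\alpha$ is the mean of the maximum of $M$ geometric variables, (1) gives
$$\theta^0\sim\frac{\ln(1/(1-q))}{\ln M}.$$
State $1$ is entered only from state $0$ and is left with probability at least $q$. Hence $\theta^*\le\pi(1)\le M(1-q)^{M-1}$.

By Theorem 6, the best common policy wastes a fraction $\Theta(1/\sqrt{\ln M})$ of the slots in the queueing system. In saturation it wastes only $O(\sqrt M(1-q)^{M/2})$. By Theorem 5, any stable policy at equal loads, common or not, wastes a fraction $\Omega(1/\ln M)$. Therefore $\mathcal T\not\subseteq\mathcal S$ for every $N\ge2$ once $M$ is large.

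An additional destination can also increase the stable rate in packets per slot. Take identical sources with a common policy and one destination with reception probability $q<1$. The maximum total stable rate is $q\,\Gamma_N(1)$. Now add a destination with reception probability one. Then $\alpha=\theta^0=q$, and the rate becomes $q\,\Gamma_N(q)\ge q(1-\sqrt q)^2$. The ratio of the two rates tends to $e$ as $q\to0$ and $N\to\infty$. Table II gives some values.

*Table II. The efficiency $\Gamma_N(\theta)$.*

| | $\theta=1$ | $\theta=0.5$ | $\theta=0.1$ | $\theta=0.01$ |
|---|---|---|---|---|
| $N=2$ | 0.500 | 0.536 | 0.696 | 0.876 |
| $N\to\infty$ | 0.368 | 0.412 | 0.601 | 0.830 |

## V. Conclusions

Without multipacket reception, the receiver state enlarges the throughput region only through transmissions made with probability one. Such transmissions let a source keep the channel after its first acknowledgement, and for many statistically identical links they approach the efficiency of time division. Once access depends on the receiver state, the throughput region of a class of policies need be neither an inner nor an outer bound on its stability region.

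Outside the settings of Theorems 1 and 6 we have only bounds on $\mathcal S$. The general problem contains the classical $N$-source stability problem as the case $M=1$.

## VI. Appendix

### A. Proof of Theorem 1

We use Theorems 2–4 and Lemma 1, whose proofs do not depend on this one. For $N=2$,
$$Z_\theta(x)=1+x_1+x_2+\kappa(\theta)x_1x_2.$$
Since $2\sqrt{\kappa x_1x_2}\le1+\kappa x_1x_2$, the point $x/Z_\theta(x)$ lies in $\mathcal D(\kappa(\theta))$. If $\kappa>0$, equality is attained on every positive ray. Hence $\mathcal R(\theta)=\mathcal D(\kappa(\theta))$. This gives both throughput regions and the inner bounds on $\mathcal S$ and $\mathcal S_{\rm np}$.

It remains to show that a stable policy has $\rho\in\mathcal D(\kappa(\theta))$. Indeed, $\kappa(\theta)\ge\kappa(\theta^0)$ by Lemma 1, and $\kappa(\theta)=1$ for non-persistent policies. The last claim of the theorem then follows from (4). We begin with one source saturated.

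**Lemma 2.** *Take an admissible policy. Let source 2 be saturated and have at most two receiver states. Under any stationary law of $(Q_1,r_1,r_2)$ with $Q_1$ finite, $(\rho_1,\sigma_2)\in\mathcal D(\kappa(\theta))$.*

*Proof.* Let $C$ be the probability of a collision. Since $I+C+\rho_1+\sigma_2=1$ and $I+C\ge2\sqrt{IC}$, it suffices to prove
$$IC\ge\kappa(\theta)\rho_1\sigma_2.\tag{6}$$
Deadlocks have stationary probability zero, because they make $Q_1$ diverge. Source 2 has a non-persistent state, because $\rho_1>0$.

*Case 1: source 2 has exactly one non-persistent state $s$, with odds $u$.* By (3), $Iu=\theta_2\sigma_2$. All clear slots of source 1 occur while $r_2=s$, so collisions with $r_2=s$ have probability $u\rho_1$. This proves (6) if $\theta_2=1$.

Otherwise source 2 has a persistent state $t$, and $p_1(0)<1$ by admissibility. Let $y$ be the current odds of source 1, with $y=0$ when it is empty. Collisions with $r_2=t$ have probability $E[y;\ \text{clear slot of source 2 in }t]$.

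A clear slot of source 2 in $s$ is followed, before source 2 is next in $s$, by $(1-\theta_2)/\theta_2$ clear slots in $t$ on average. This holds whatever the state of source 1. During the stay in $t$, $r_1$ is fixed and $Q_1$ cannot decrease, so $y$ cannot decrease. Hence the last expectation is at least
$$\frac{1-\theta_2}{\theta_2}E[y;\ \text{clear slot of source 2 in }s]=\frac{1-\theta_2}{\theta_2}\,u\,E[y;\ \text{idle}]=\frac{1-\theta_2}{\theta_2}\,u\,\theta_1\rho_1.$$
Here we used that $E[y;\text{idle}]$ is the clear rate of source 1 in its non-persistent states. Adding the two kinds of collisions gives $C\ge u\rho_1\kappa(\theta)/\theta_2$, which is (6).

*Case 2: source 2 has two non-persistent states $a,b$, with odds $u_a\le u_b$.* Now $\kappa(\theta)=1$. Write $i=(Q_1,r_1)$ and let $e$ be the empty state. Let $p(i)$ be the transmission probability of source 1, with $p(e)=0$, and put $\bar p=1-p$. Let $A$ and $B$ be the Markov operators on functions of $i$ that describe one slot's arrival and one clear transmission, respectively.

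Let $m_s(i)$ be the probability that the state is $(i,s)$ and source 2 is silent, and write $m_s[h]=\sum_im_s(i)h(i)$. Let $s'$ be the state other than $s$, and put $c_s=u_sP_2^*(s,s')$. For bounded $h$, stationarity gives
$$m_s\big[h-pBAh-\bar pAh+u_s(h-Ah)\big]+c_sm_s[\bar pAh]-c_{s'}m_{s'}[\bar pAh]=0.\tag{7}$$

Let $I_s=m_s[\bar p]$. Taking $h=1$ gives $c_aI_a=c_bI_b$. Both sides are positive, since $e$ is reachable from every state. Put $\mu_s=m_s/I_s$ and $\delta=\mu_b-\mu_a$. We have
$$I=\sum_sI_s,\qquad \sigma_2=\sum_sI_su_s,\qquad \rho_1=\sum_sI_s\mu_s[p],\qquad C=\sum_sI_su_s\mu_s[p].$$
Consequently
$$IC-\rho_1\sigma_2=I_aI_b(u_b-u_a)\,\delta[p],$$
and we must show that $\delta[p]\ge0$.

Suppose first that all states of source 1 are persistent. Then $r_2$ is fixed throughout each busy period of queue 1. An arrival is independent of the value of $r_2$ at the end of its slot, so $m_s[p]=\rho_1\Pr\{r_2=s\}$. Also $m_s[1]=\Pr\{r_2=s\}/(1+u_s)$. Therefore
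$$\mu_s[p]=\frac{\rho_1}{(1+u_s)^{-1}-\rho_1},$$
which increases with $u_s$, as required.

Suppose now that source 1 has a non-persistent state. Put $\gamma=c_a+c_b$ and
$$Kh=h-pBAh-\bar pAh+u_a(h-Ah)+\gamma\bar pAh.$$
Divide (7) by $I_s$, use $c_aI_a=c_bI_b$, and subtract the equation for $a$ from that for $b$. This gives
$$\delta[Kh]=-(u_b-u_a)\,\mu_b[h-Ah].\tag{8}$$
We apply (8) to two functions.

For $z\in[0,1]$ put $w=1-\lambda_1+\lambda_1z$. With $p_r=p_1(r)$, define
$$g_r(z)=\frac{p_rw}{1-\bar p_rw+u_a(1-w)+\gamma\bar p_rw}\in(0,1].$$
Let $\psi(z)$ be the unique solution of
$$\psi_r=g_r\Big(\sum_{r'}\tilde P_1(r,r')\psi_{r'}+d_1(r)\Big).$$
Thus $\psi_r$ is the expected product of the factors $g$ over the remaining clear slots of a packet in state $r$. It is positive and continuous in $z$. Moreover $\psi_0(1)<1$, since $g_r(1)<1$ in a non-persistent state. Hence $\psi_0(z)=z$ for some $z\in(0,1)$.

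For this $z$, take $h(e)=1$ and $h(Q,r)=z^{Q-1}\psi_r$ for $Q\ge1$. Then $Ah=wh$, and the equation for $\psi$ says that $Kh=0$ away from $e$. At $e$,
$$Kh(e)=(1+u_a)(1-w)+\gamma w>0.$$
The right side of (8) is nonpositive, so $\delta(e)\le0$.

Next let $h$ depend only on $r_1$ and solve
$$(1+\gamma\bar p_r/p_r)h_r-(P_1^*h)_r=1.$$
The Neumann series gives a positive solution, because $P_1^*$ is irreducible and some $\bar p_r$ is positive. Now $Ah=h$ and $Kh=p+\gamma h_0\mathbf 1_e$. By (8),
$$\delta[p]=-\gamma h_0\,\delta(e)\ge0.\qquad\blacksquare$$

We now return to the original system. We use chains with saturated coordinates, in the spirit of the induced chains of [13], so that no dominance argument is needed.

Suppose the policy is stable. Allow each $Q_n$ to take the value $\infty$, meaning saturation, with the topology of the one-point compactification. The state space is then compact, and the transition operator preserves continuous functions.

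The state $Q=(2k,2k)$, $r=(0,0)$ is reachable from the empty state through arrivals and collisions. Start there, and let $\tau\ge k$ be the first time at which both queues are at most $k$. Stability gives $E\tau<\infty$. Let $\nu_k$ be the expected occupation measure before $\tau$, divided by $E\tau$. The expected number of departures from source $n$ before $\tau$ is
$$\lambda_nE\tau+2k-EQ_n(\tau)\ge\lambda_nE\tau.$$

Let $\nu$ be a weak limit point of $\nu_k$ as $k\to\infty$. It is stationary because $E\tau\to\infty$, and it is carried by $\{\max_nQ_n=\infty\}$. Departure probabilities are continuous functions of the state, so the clear rates under $\nu$ are at least $\rho_1$ and $\rho_2$.

The three sets in which both queues, only queue 1, or only queue 2 is infinite are each closed under the dynamics. Thus $\nu$ is a mixture of stationary laws on them, with weights $\omega_0,\omega_1,\omega_2$. Their clear rates have the forms $\sigma^0$, $(\sigma_1,\rho_2)$ and $(\rho_1,\sigma_2)$, and
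$$\omega_0\sigma^0+\omega_1(\sigma_1,\rho_2)+\omega_2(\rho_1,\sigma_2)\ge\rho.\tag{9}$$
Each vector with positive weight lies in $\mathcal D(\kappa(\theta))$. For the last two this is Lemma 2 and its mirror image. For $\sigma^0$ it follows from Theorem 2, since deadlocks contribute zero and $\theta_n=0$ puts $\sigma^0$ on an axis.

Suppose $\rho\notin\mathcal D(\kappa(\theta))$. This region is closed downward, so $\sigma_n<\rho_n$ whenever $\omega_n>0$, for $n=1,2$. Then (9) forces $\omega_0>0$ and $\sigma^0\ge\rho$. This puts $\rho$ in the region, a contradiction. ∎

### B. Proof of Theorem 4

Put $u_n=\theta_n^0x_n$ and $W=\prod_n(1+u_n)$. We generate the system in *rounds*, each starting with all receiver states equal to $0$.

In a round, draw a set $U$ by including each source $n$, empty or not, independently with probability $p_n(0)$. If $U$ contains an empty source, the round takes no slots and changes nothing. Otherwise $U$ is the set of transmitters in the next slot; conditioned on this event, it has the correct law. If that slot takes a source out of state $0$, the round continues until its packet departs. No other source can have a clear slot in the meantime. The queue lengths at the starts of rounds form a Markov chain.

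If $Q_n>0$, then by (1) the probability that source $n$ has a departure in the round is
$$\frac{u_n}{W}\big(1-\tilde P_n(0,0)\big)=\frac{\alpha_nx_n}{W},$$
whatever the other queue lengths.

Let $L$ be the number of slots in the round. The mean return time of $P_n^*$ to $0$ is $1/\theta_n^0$. A non-void round with $U=\{n\}$ therefore has $1/\theta_n^0-1$ further clear slots on average. Each further slot is clear with conditional probability at least $\prod_{l\ne n}(1+u_l)^{-1}$. Hence
$$EL\le1+\sum_n\frac{u_n}{W}\Big(\frac1{\theta_n^0}-1\Big)\prod_{l\ne n}(1+u_l)=\frac{Z_{\theta^0}(x)}{W}.$$
Also, $L$ has a geometric tail uniformly in $Q$.

By Wald's identity, the mean change of a positive $Q_n$ in one round is at most $\alpha_n(\rho_nZ_{\theta^0}(x)-x_n)/W<0$. The drift of $\sum_nQ_n^2$ is therefore at most $c_1-c_2\sum_nQ_n$ with $c_2>0$. The empty state is reachable from every state, so Foster's criterion [13] shows that it is reached in a finite mean number of rounds from every state. Since $EL$ is bounded, the system is stable.

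For the last claim, put $t=\max_n\sqrt{\theta_n^0}$ and take $x$ proportional to $\rho$ with $\sum_nx_n=1/t$. Then $Z_{\theta^0}(x)\le e^t(1+1/t)$, so
$$\frac{\sum_nx_n}{Z_{\theta^0}(x)}\ge\frac{e^{-t}}{1+t}\ge(1-t)^2.\qquad\blacksquare$$

### C. Proofs of Theorems 5 and 6

Take a stable policy, which is admissible by Lemma 1. Suppose first that all $\theta_n>0$. We claim that
$$\rho_n\le x_n/Z_\theta(x)\quad\text{for some }n.\tag{10}$$
The state with all queues equal to $k$ and all receiver states $0$ is reachable through arrivals and collisions. Its receiver states lie in $\Omega$. From there, the system agrees with the saturated one until a queue empties.

If (10) fails, Theorem 2 and the strong law show that arrivals minus saturated departures tend to $+\infty$ at every source. For large $k$, with positive probability no queue ever empties. This contradicts stability and proves (10).

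Keep in $Z_\theta$ only the monomials $x_n$ and $x_nx_l$. Then (10) and Lemma 1 give
$$1/\rho_n\ge1+\sum_{l\ne n}\kappa_{nl}x_l.\tag{11}$$

Suppose instead that $\theta_n=0$ for some $n$. The other sources then have no persistent states. We can reach a state in which each of them is backlogged with its largest transmission probability and $Q_n$ is arbitrarily large. They remain in these states while $Q_n>0$. Their odds there are at least $x_l$, which by (2) is a harmonic mean of odds. The strong law now requires $\rho_n\le\prod_{l\ne n}(1+x_l)^{-1}$, so (11) holds again.

By (3), $x_l(1-|\rho|)\ge x_lI\ge\rho_l$ for $l\ne n$. Substitution in (11) proves Theorem 5.

For Theorem 6, take all coordinates of $\theta$ and $x$ equal and put $\theta x=p/(1-p)$. Then
$$\frac{Nx}{Z_\theta(x,\dots,x)}=\frac{Np(1-p)^{N-1}}{\theta+(1-\theta)Np}.$$
A common admissible policy has $p(0)<1$, so $\theta\ge\theta^0$. Thus (10) bounds the total stable load by $\Gamma_N(\theta)\le\Gamma_N(\theta^0)$, and Theorem 4 gives the matching lower bound. The saturated value follows as in the proof of Theorem 3. Non-persistent policies have $\theta=1$, and fixed probabilities achieve the supremum $\Gamma_N(1)=(1-1/N)^{N-1}$.

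Finally,
$$\frac1{\Gamma_N(\theta)}=\inf_p\,(1-p)^{-(N-1)}\Big(1-\theta+\frac{\theta}{Np}\Big)\ge\Big(\sqrt{1-\theta}+\sqrt{(1-1/N)\theta}\Big)^2,$$
by $(1-p)^{-(N-1)}\ge1+(N-1)p$ and the Cauchy–Schwarz inequality. The choice $p=\sqrt{\theta/(N(N-1))}$ attains this bound up to $O(\theta)$. ∎

### D. Proof of Theorem 7

The receiver states are $0$, $\{1\}$, $\{1,2\}$ and $\{1,3\}$. Both sources have the same $P^*$, $\pi$ and $\alpha$. Give source $n$ the odds $\xi_n(r)/\varepsilon$, where
$$\xi_n(0)=1,\qquad \xi_n(\{1\})=\xi_n(\{1,3\})=\eta^{-1},\qquad \xi_n(\{1,2\})=\ell_n\eta^{-2},$$
with $\ell_1=1$ and $\ell_2=4$.

*Step 1: two auxiliary chains.* Let $X_1$ and $X_2$ be independent continuous-time chains, where $X_n$ takes a step of $P^*$ at rate $\xi_n(X_n)$. Start $X_1$ at $0$ and $X_2$ with law $\pi$. Let $\zeta$ be the time at which $X_1$ first completes a packet. Define
$$\bar\xi=\Big(\sum_r\frac{\pi(r)}{\xi_2(r)}\Big)^{-1},\qquad \hat\xi=\alpha\,E\int_0^\zeta\xi_1(X_1(t))\,\xi_2(X_2(t))\,dt.$$
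We show that $\hat\xi/\bar\xi\to63/64$ as $\eta\to0$.

The generator of $X_n$ converges to that of the cycle $0\to\{1\}\to\{1,2\}\to0$ with rates $1,1,\ell_n$, the state $\{1,3\}$ being transient. Also $\eta^2\xi_n\to\ell_n\mathbf 1_{\{1,2\}}$, and $\alpha/\eta^2\to1$ because $\eta^{-2}\le1/\alpha\le\eta^{-2}+\eta^{-1}$.

The stationary law of $X_2$ is $\bar\xi\pi/\xi_2$, and its limit gives mass $1/9$ to $\{1,2\}$. The stationary mean of $\xi_2$ is $\bar\xi$. It follows that $\eta^2\bar\xi\to4/9$ and $\pi(\{1,2\})\to1$.

In the cycle with rates $1,1,4$, the probability of being in $\{1,2\}$ at time $t$ after starting there has Laplace transform $(s+1)^2/(s(s+3)^2)$. It therefore equals
$$\tfrac19\big(1+(8-12t)e^{-3t}\big).$$
In the cycle with rates $1,1,1$, the event $\{X_1(t)=\{1,2\},\,t<\zeta\}$ has probability $t^2e^{-t}/2$. For every $\eta$, the time $\zeta$ is stochastically at most a sum of three independent unit exponentials. Dominated convergence gives
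$$\frac{\hat\xi}{\bar\xi}\to\int_0^\infty\frac{t^2e^{-t}}2\big(1+(8-12t)e^{-3t}\big)dt=1+\frac18-\frac9{64}=\frac{63}{64}.$$

Fix any $\eta$ with $\chi:=\hat\xi/\bar\xi<1$. Put $\rho_1=(\varepsilon/\bar\xi)^2$ and let $\varepsilon\to0$. Constants in $O(\cdot)$ depend only on $\eta$.

*Step 2: source 2 saturated.* Whatever the state of source 2, a backlogged source 1 completes its packet in a given slot with probability at least $c\varepsilon$, for some $c=c(\eta)>0$. Since $\lambda_1=O(\varepsilon^2)$, queue 1 is dominated by a stable birth–death queue. With source 2 saturated, the chain $(Q_1,r_1,r_2)$ is thus irreducible and positive recurrent, and $\Pr\{Q_1>0\}=O(\varepsilon)$.

Hence $\sigma_2=1-O(\varepsilon)$. Since $\Pr\{r_2=s\}\ge\sigma_2\pi(s)$ for all $s$, the law of $r_2$ is within $O(\varepsilon)$ of $\pi$. An arrival is independent of the state and the transmissions in its slot. So all but a fraction $O(\varepsilon)$ of the packets of source 1 begin service in the slot after they arrive, and the law of $r_2$ at the start of a service is also within $O(\varepsilon)$ of $\pi$.

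While both sources are backlogged, the next clear slot belongs to source $n$ with probability proportional to $\xi_n(r_n)$. The sequence of clear slots during a service is therefore distributed as the sequence of steps of $(X_1,X_2)$. Thus the sum of $\xi_2(r_2)$ over the clear slots of a packet of source 1 has mean $\hat\xi/\alpha+O(\varepsilon)$.

The collision probability is $C=E[\xi_2(r_2)/\varepsilon;\ \text{clear slot of source 1}]$. Consequently
$$C=\frac{\rho_1(\hat\xi+O(\varepsilon))}{\varepsilon}=\chi\sqrt{\rho_1}+O(\varepsilon^2).$$
By (3), $I=\sigma_2\varepsilon/\bar\xi\le\sqrt{\rho_1}$. For small $\varepsilon$ we obtain
$$\sigma_2=1-\rho_1-I-C\ge1-(1+\chi)\sqrt{\rho_1}-O(\varepsilon^2)>(1-\sqrt{\rho_1})^2.$$
Fix such an $\varepsilon$ and choose $\rho_2$ with $(1-\sqrt{\rho_1})^2<\rho_2<\sigma_2$.

*Step 3: stability.* Observe the system at the slots that begin with $Q_1=0$. By the domination in Step 2, the intervals between observations have exponential tails, uniformly in the state of source 2.

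With source 2 saturated, its arrivals minus departures have long-run rate $\alpha(\rho_2-\sigma_2)<0$. Hence for some $j$ their mean over $j$ intervals is at most $-1$, from every initial $r_2$. The actual system agrees with the saturated one for at least $Q_2$ slots. By the tail bound, the mean change of $Q_2$ over $j$ intervals is at most $-1/2$ for all large $Q_2$, and it is bounded for the remaining values.

The empty state is reachable from every state, so Foster's criterion proves stability. Since $\sqrt{\rho_1}+\sqrt{\rho_2}>1$ and $\mathcal T_{\rm np}=\mathcal D(1)\subseteq\mathcal S_{\rm np}$, the theorem follows. ∎
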